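# DP-MERF at Convergence: Privacy Noise Turns Kernel Mean Matching into Quantization

Claude

*Autonomous unpublished manuscript*

## Abstract

DP-MERF and its successors add Gaussian noise once to a kernel mean embedding and train a generator to match it. We determine what this noise does to the learned distribution when the generator has unrestricted capacity. For every strictly positive definite Hölder kernel, the optimum is almost surely a finite weighted list of records. For the Laplace kernel and the other rough Matérn kernels, the noise acts as a penalty on the length of that list. On every dataset in $\mathbb R^d$, the unpenalized optimum solves the penalized problem up to a factor $d$ and logarithms. On clustered high-dimensional data, the resulting error is optimal up to logarithms among all algorithms with the same concentrated privacy guarantee. For $m$ samples from a density, the Gaussian kernel leaves only $\Theta((\log m/\log\log m)^d)$ distinct records. For rough Matérn kernels we find the exact asymptotic number of records and the exact error per record. An entropy term removes the collapse at no privacy cost.

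## 1 Introduction

A synthetic dataset released under differential privacy (DP) can be analysed any number of times. DP-MERF [1] produces one in two steps. It releases a noisy average of random features, and it trains a generator whose average features match the release. The second step uses no privacy budget, so the generator may be arbitrarily large and trained for arbitrarily long. Later methods keep this design and change the features [2, 3, 4].

Harder, Adamczewski and Park [1, Sec. 3.1] ask how the noise affects the learned generator. They bound its effect on the objective instead. Subsequent work bounds the error of a minimizer in maximum mean discrepancy (MMD) [3, 4, 8]. Such bounds do not tell us what the minimizer is, because a smooth density and a short list of points can be extremely close in MMD.

We describe the minimizer itself. Our contributions fall into two groups.

**(1) The noise collapses the generator onto finitely many records, and we count them.**

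- *Any kernel:* The expected number of distinct records is bounded by the degrees of freedom of the fit, plus one. For rough Matérn kernels this is an identity.
- *Any dataset:* For these kernels, noise of scale $\tau$ acts as a price of about $\tau^2$ per record, up to a factor linear in the dimension. The data need no separation or smoothness.
- *Optimal price:* The learned distribution adapts to the number of clusters without tuning. In high dimension, no equally private algorithm does better by more than logarithmic factors.

**(2) We find the rate of collapse when the data have a density.**

- *Gaussian kernel:* The number of records is polylogarithmic in the sample size, however many random features are added.
- *Exact law:* For rough Matérn kernels, the number of records obeys an asymptotic formula in every dimension. With the Laplace kernel, each record contributes $\tau^2/(d+1)$ to the squared MMD.
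- *A remedy:* For the Gaussian kernel and analytic densities, an entropy term gives exponentially smaller error from the same release.

Sec. 2 fixes notation. Sec. 3 treats arbitrary datasets and Sec. 4 treats densities. Sec. 5 discusses earlier work. All proofs are in the Supplementary Material.

## 2 Background

### 2.1 Maximum Mean Discrepancy

Real and synthetic records lie in a compact set $\mathcal X\subset\mathbb R^d$. Let $\phi$ be a Hölder continuous map from $\mathcal X$ to the unit sphere of a separable Hilbert space $H$, with kernel $k(x,y)=\langle\phi(x),\phi(y)\rangle$. We view $v\in H$ as the function $v(x)=\langle v,\phi(x)\rangle$.

For a signed measure $\Delta$, put $\mu_\Delta=\int\phi\,d\Delta$ and $\|\Delta\|=\|\mu_\Delta\|_H$. Thus $\|P-Q\|$ is the MMD. We write $|Q|$ for the size of the support of $Q$.

Lengths are measured in units of the bandwidth. The *Gaussian kernel* is $e^{-|x-y|^2/2}$. The *rough Matérn kernels* are

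$$k(x,y)=\int_0^\infty e^{-t|x-y|^2}\,w(t)\,dt,\qquad w(t)=\frac{t^{-1-\nu}e^{-1/(4t)}}{4^\nu\Gamma(\nu)},\qquad 0<\nu<1. \tag{1}$$

The case $\nu=1/2$ is the Laplace kernel $e^{-|x-y|}$. For these kernels, $H$ is the Sobolev space of order $s=\nu+d/2$, and $\|\phi(x)-\phi(y)\|\le C_\nu|x-y|^\nu$.

### 2.2 The private release

Let $P$ be the empirical distribution of $m$ records, and let $(e_j)$ be an orthonormal basis of $H$. With noise multiplier $\sigma$, the release consists of the numbers

$$\langle e_j,\mu_P\rangle+\tau\xi_j,\qquad \tau=2\sigma/m,\qquad \xi_j\ \text{i.i.d. }\mathcal N(0,1).$$

It satisfies $1/(2\sigma^2)$-zero-concentrated DP (zCDP) [6].

DP-MERF uses the $D$ random Fourier features $\sqrt{2/D}\,(\cos\omega_j^\top x,\sin\omega_j^\top x)_{j\le D/2}$. Using the exact feature map instead, which we denote by $D=\infty$, gives the mechanism of [5]. Named kernels are exact unless we mention $D$.

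The noise enters through the Gaussian field $W(x)=\sum_j\xi_je_j(x)$, which has covariance $k$. By Dudley's bound and the Itô–Nisio theorem [22], this series converges uniformly, both almost surely and in mean.

### 2.3 The training objective

Up to a term that does not depend on $Q$, the DP-MERF loss of a distribution $Q$ is $-2G(Q)$, where

$$G(Q)=\tau\int W\,d(Q-P)-\tfrac12\|Q-P\|^2 .$$

Let $\hat Q$ maximize $G$ over all distributions on $\mathcal X$. It exists by weak compactness. Our main object is $N=|\hat Q|$, the number of distinct synthetic records.

With the witness function $g_Q=\mu_P+\tau W-\mu_Q$, we have

$$G(Q')-G(Q)=\int g_Q\,d(Q'-Q)-\tfrac12\|Q'-Q\|^2 .$$

Hence $Q$ is optimal exactly when it is supported on the maximizers of $g_Q$. Moreover, every $Q$ satisfies

$$G(\hat Q)-G(Q)\ge\tfrac12\|Q-\hat Q\|^2 . \tag{2}$$

All optima therefore share one embedding and one set $Z=\arg\max g_{\hat Q}$.

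Define the expected gain and the degrees of freedom by

$$\Phi=\mathbb E\,G(\hat Q),\qquad \mathrm{df}=\frac1\tau\,\mathbb E\int W\,d(\hat Q-P).$$

These definitions and (2) with $Q=P$ give

$$\tau^2\mathrm{df}=\Phi+\tfrac12\mathbb E\|\hat Q-P\|^2,\qquad \mathbb E\|\hat Q-P\|^2\le\tau^2\mathrm{df}\le2\Phi . \tag{3}$$

## 3 The learned distribution for arbitrary data

Theorems 3.1–3.3 hold for every distribution $P$ on $\mathcal X$. In this section, constants depend only on $\nu$.

### 3.1 Collapse onto finitely many records

**Theorem 3.1.** *Let $\tau>0$.*

*(a) If $k$ is strictly positive definite, then $\hat Q$ is almost surely unique and finitely supported, and*
$$\mathbb EN\le1+\mathrm{df}\le1+\mathbb E\max W/\tau .$$

*(b) For a rough Matérn kernel, $\mathbb EN=1+\mathrm{df}$. For the Gaussian kernel, $\mathrm{df}\le(d+1)\mathbb EN$.*

*(c) For $D$ random Fourier features, put $n_0=\lfloor D/(2d+2)\rfloor$. For Lebesgue-almost every choice of frequencies, $\mathbb E\min(|Z|,n_0)\le1+\mathrm{df}$, and the optimum is unique whenever $|Z|\le n_0$.*

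See Supplementary Sec. A for the proof.

**Remark 1.** When $\hat Q$ is unique, any sequence of generators whose loss tends to the optimum converges weakly to $\hat Q$. This holds whatever their architecture.

### 3.2 The noise is a price per record

Suppose an analyst could see $P$ and had to pay $\tau^2$, in squared MMD, for every record in a summary. In units of $\tau^2$, the best summary would cost

$$\mathcal K=\inf_Q\Big\{|Q|+\frac{\|Q-P\|^2}{\tau^2}\Big\}.$$

DP-MERF contains no such penalty, yet it nearly solves this problem. Assume that $\mathcal X$ lies in a ball of radius $R\ge1$ and that $\tau\le1/2$. Put $L=2\log(2dR/\tau)$.

**Theorem 3.2.** *For a rough Matérn kernel,*

$$\mathbb E\|\hat Q-P\|^2\;\le\;\tau^2(\mathbb EN-1)\;\le\;\inf_Q\big\{\|Q-P\|^2+C\,dL^4\,\tau^2|Q|\big\}, \tag{4}$$

*and consequently*

$$\tfrac12\,\mathcal K\le\mathbb EN\le C\,dL^4\,\mathcal K .$$

*For the Gaussian kernel, $\mathcal K/(d+2)\le\mathbb EN\le C\binom{d+\lceil30L\rceil}{d}\mathcal K$.*

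See Supplementary Sec. B for this proof and the remaining proofs of this section.

**Remark 2.** The factor $d$ is necessary. Take $P=\delta_0$ on the unit ball, so that $\mathcal K=1$. Moving mass $t$ to the maximizer of $W$ gives $\Phi\ge ct\tau\sqrt d-t^2$, by Sudakov's inequality. Hence $\mathbb EN\ge c'd$ when $\tau\sqrt d\le1$.

### 3.3 Coverage of the data and optimality

Let $A^r$ be the closed $r$-neighbourhood of a set $A$, and define

$$\pi_r(P,Q)=\sup_{A\text{ closed}}\{P(A)-Q(A^r)\},\qquad \operatorname{cost}(P,S)=\int\operatorname{dist}(x,S)^\nu\,dP(x).$$

By Strassen's theorem, $\pi_r$ is the least mass that must travel farther than $r$ to turn $P$ into $Q$. It therefore measures both dropped and spurious modes.

**Theorem 3.3.** *For a rough Matérn kernel and $0<r\le1$,*

$$\mathbb E\,\pi_r(P,\hat Q)\le C\sqrt L\,r^{-\nu}\inf_{S\subset\mathcal X}\big\{\operatorname{cost}(P,S)+L^2\sqrt d\,\tau|S|\big\}. \tag{5}$$

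*Moreover, almost surely every $Q$ with $G(Q)\ge G(\hat Q)-\eta$ satisfies*

$$Q(\mathcal X\setminus Z^r)\le3\tau+Cr^{-\nu}\sqrt{N\eta\log(2N/\tau)} . \tag{6}$$

**Remark 3.** Suppose the data can be covered by $O(\rho^{-d_0})$ balls of radius $\rho$, for every $\rho\le1$. Then (5) is small once $r$ exceeds $(\sigma\sqrt d/m)^{1/(d_0+\nu)}$ by logarithmic factors. The exponent depends on the intrinsic dimension $d_0$, which the algorithm does not know.

The prices in (4) and (5) cannot be substantially lowered by any algorithm, including those that access the data repeatedly.

**Proposition 3.4.** *Let $k$ be a rough Matérn kernel and $\mathcal X$ the unit ball. Assume $\sigma\ge1$, $d\ge C\log m$ and $1\le n\le1/(\tau\sqrt d)$. There is a random dataset with at most $n+1$ distinct values on which the output $Q$ of every $1/(2\sigma^2)$-zCDP algorithm satisfies*

$$\mathbb E\|Q-P\|^2\ge c\,d\tau^2n/L,\qquad \mathbb E\,\pi_{1/4}(P,Q)\ge c\sqrt d\,\tau n .$$

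## 4 The learned distribution for data with a density

Now let $\mathcal X=[0,R]^d$. The records are drawn independently from a distribution $P_*$ with a continuous positive density $p$. We fix $d,R,p,\sigma$ and let $m\to\infty$. Constants may depend on the fixed quantities, and expectations include the sample. Put $\ell=\log m/\log\log m$.

### 4.1 The Gaussian kernel

**Theorem 4.1.** *For the Gaussian kernel,*

$$\frac{1-o(1)}{d!}\,\ell^d\le\mathbb EN\le\frac{2^d+o(1)}{d!}\,\ell^d .$$

*The upper bound also holds for $\mathrm{df}$, uniformly over all datasets and all $D\le\infty$. For finite $D$ we average over the frequencies.*

See Supplementary Sec. C for the proof.

**Remark 4.** A distribution on $N$ points is at Wasserstein distance at least $cN^{-1/d}$ from $P_*$. Training to convergence thus gives $\mathbb E\,\mathsf W_1(\hat Q,P_*)\ge c/\ell$. By Theorem 3.1(c), the collapse occurs with random features as soon as $D\gg\ell^d$.

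### 4.2 An exact law for rough Matérn kernels

**Theorem 4.2.** *For a rough Matérn kernel, there is a constant $c_{d,\nu}\in(0,\infty)$, depending only on $d$ and $\nu$, such that*

$$\mathbb EN\sim c_{d,\nu}\,\tau^{-\frac d{d+\nu}}\int_{\mathcal X}p^{\frac d{d+\nu}},\qquad \mathbb E\|\hat Q-P\|^2\sim\frac{2\nu}{d+2\nu}\,\tau^2\,\mathbb EN .$$

See Supplementary Sec. D for the proof.

**Remark 5.** Exact optimization is not needed for collapse. Put $h=\tau^{1/(d+\nu)}$, so that $\mathbb EN\asymp h^{-d}$ and $\Phi\asymp h^{d+2\nu}$. Suppose a generator comes within $\eta=o(\Phi/\log m)$ of the optimum. By (6), it places mass $1-o(1)$ within distance $o(h)$ of $Z$, which is a set of vanishing volume. Its total variation distance from $P_*$ therefore tends to one in probability.

### 4.3 Removing the collapse

The release contains far more information than its minimizer displays. Let $Q^{\rm ent}$ maximize $G(Q)+m^{-1/2}\operatorname{Ent}(Q)$, where $\operatorname{Ent}$ is differential entropy. This is a post-processing of the same release.

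**Proposition 4.3.** *For the Gaussian kernel and a density $p$ that is real-analytic near $\mathcal X$, we have $\mathbb E\,\mathrm{KL}(Q^{\rm ent}\|P_*)\le Ce^{-c\ell}$.*

See Supplementary Sec. E for the proof. By Pinsker's inequality, the Wasserstein error falls from at least $c/\ell$ to at most $Ce^{-c\ell}$. Gaussian mixtures restricted to the cube satisfy the assumption.

## 5 Related work

**Private mean embeddings.** Balog et al. [9] proved consistency of synthetic data built from private embeddings. The analysis of the projection mechanism [7] gives $\mathbb E\|\hat Q-P\|^2\le\tau\,\mathbb E\max W$, and [3, 4] give excess-MMD bounds for generators. Inequality (4) replaces the first power of $\tau$ by the second on data with a short summary, and it also controls the support.

Ding, He and Zhu [8] determine worst-case minimax MMD rates in fixed dimension, up to logarithms, using noise tailored to wavelet levels. Theorem 4.2 shows that isotropic noise in the Matérn feature space is polynomially slower than their rate on densities. Proposition 3.4 concerns the different regime of clustered, high-dimensional data.

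**Shape-constrained estimation.** In one dimension, the Laplace problem behaves locally like isotonic regression. Counting pieces through Stein's identity is due to Meyer and Woodroofe [10], and Poon and Peyré [11] compute degrees of freedom for off-the-grid sparse estimation. The gain $G(\hat Q)$ is the quantity studied by Chatterjee [12]. Adaptive risk bounds for isotonic regression appear in [13, 14], and Groeneboom [15] computes the mean number of vertices in its scaling limit. Theorems 3.2 and 4.2 are counterparts of these results in every dimension, where no concave-majorant formula is available. The integral in Theorem 4.2 has the same form as in Zador's quantization theorem [20].

**Sparsity from positivity.** Polyanskiy and Wu [16] show that the univariate Gaussian-mixture maximum likelihood estimator has logarithmically many atoms for subgaussian mixing distributions. Their proof counts zeros of an analytic function. Theorem 4.1 is a two-sided analogue, for our noise model, in all dimensions. Slawski and Hein [17] study regularization by nonnegativity under conditions on the design. Logarajah et al. [19] bound the number of particle locations at stationary points of a noiseless MMD objective on the line.

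The test function in Lemma B.1 is the support estimator of De Vito, Rosasco and Toigo [18]. The dimension count in Theorem 3.1(c) follows [23]. Proposition 4.3 uses the standard argument for regularized maximum entropy [21].

## 6 Summary and Discussion

Matching a noisy mean embedding performs quantization, at a resolution set by the noise. This helps on clustered data, where it adapts to the number of clusters without tuning. It is harmful on smooth data, where additional capacity and training can make the generated distribution worse.

Our results concern global optima and near-optima. They do not show that gradient descent on a given network reaches them. In particular, we do not claim that this mechanism caused the reduced variance reported in the experiments of [1]. The leading constant for the Gaussian kernel remains open, as does the smallest $D$ for which (4) holds.

# Supplementary Material

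## A Derivation of the collapse (Theorem 3.1)

### A.1 The derivative of the fit

For $v\in H$, let $\hat\mu(v)$ be the embedding of a maximizer of $G(Q)+\int v\,dQ$. This amounts to adding $v$ to the release. Write $\hat\mu=\hat\mu(0)$. Adding the two instances of (2) for shifts $v$ and $v'$ gives

$$\|\hat\mu(v)-\hat\mu(v')\|^2\le\langle v-v',\hat\mu(v)-\hat\mu(v')\rangle .$$

In particular, $\hat\mu(\cdot)$ is 1-Lipschitz.

A shift by $te_j$ is the same as adding $t/\tau$ to $\xi_j$. By Rademacher's theorem for Hilbert-valued maps and Fubini's theorem, almost surely $\hat\mu(\cdot)$ is differentiable at $0$ along $\operatorname{span}(e_1,\dots,e_n)$ for every $n$. The difference quotients are 1-Lipschitz in the direction. Hence

$$Jv=\lim_{t\to0}\frac{\hat\mu(tv)-\hat\mu}{t}$$

exists for every $v\in H$. The map $J$ is a linear contraction with $\langle v,Jv\rangle\ge0$. Its trace $\sum_j\langle e_j,Je_j\rangle$ is the trace of the positive operator $(J+J^*)/2$, so it does not depend on the basis.

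Gaussian integration by parts gives
$$\tau\,\mathbb E\langle e_j,Je_j\rangle=\mathbb E\,\xi_j\langle e_j,\hat\mu-\mu_P\rangle .$$
Sum over $j$, using the uniform convergence in mean of the series for $W$. We obtain

$$\mathbb E\operatorname{tr}J=\mathrm{df}\le\mathbb E\max W/\tau<\infty . \tag{7}$$

### A.2 Upper bounds on the support

Take $z\in Z$, put $v=\phi(z)-\hat\mu$, and let $0\le t\le1$. In the problem shifted by $tv$, the distribution $(1-t)\hat Q+t\delta_z$ has witness function $g_{\hat Q}$. It is supported on $Z$, so it is optimal. Therefore $Jv=v$.

It follows that $J$ is the identity on
$$F=\operatorname{span}\{\phi(z)-\phi(z'):z,z'\in Z\}.$$
By (7), $\mathbb E\dim F\le\mathrm{df}$.

If $k$ is strictly positive definite, then $\dim F=|Z|-1$. So $Z$ is almost surely finite, and $\hat\mu$ determines the weights on $Z$. This proves (a).

For (c), it suffices to show that, for almost all frequencies, any $n_0$ distinct points have linearly independent features. Tuples of $n_0$ distinct points $x_i\in\mathbb R^d$, together with a unit coefficient vector $(c_i)$, form an analytic manifold of dimension $n_0(d+1)-1<D/2$. For each tuple, $\omega\mapsto\sum_ic_ie^{\mathrm i\omega^\top x_i}$ is a nonzero analytic function. Its zero set has dimension at most $d-1$.

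Consider the analytic set of tuples and frequencies for which this function vanishes at all $D/2$ frequencies. Its dimension is less than $D/2+(d-1)D/2=dD/2$. Its projection onto the frequencies is therefore Lebesgue-null.

### A.3 Lower bounds on the support

*Rough Matérn kernels.* A shift by $tv$ changes the witness function uniformly by at most $2|t|\|v\|$. For small $t$, the new optimum is thus supported in any prescribed neighbourhood of $Z$. So the functional $f\mapsto\langle f,Jv\rangle$ is a Schwartz distribution supported on the finite set $Z$.

Such a distribution is a finite combination of point masses and their derivatives. Continuity on the Sobolev space of order $s<d/2+1$ excludes the derivatives. Testing against a function equal to one on $\mathcal X$ shows that the total mass is zero. Hence $Jv\in F$, and $\operatorname{tr}J=|Z|-1$.

It remains to show that every $z\in Z$ has positive weight. Otherwise choose a smooth bump $f\ge0$ with $f(z)=1$ that vanishes on the support of $\hat Q$. For $v=\phi(z)-\hat\mu$ and $t\downarrow0$,
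$$0\le\langle f,\hat\mu(-tv)\rangle=-t+o(t),$$
which is a contradiction. Thus $N=|Z|$, and (7) gives $\mathbb EN=1+\mathrm{df}$.

*Gaussian kernel.* Fix $n$ and put $l=(d+1)n$. Since $\phi$ is Lipschitz, the embeddings of $n$-point distributions form a Lipschitz image of a subset of $\mathbb R^{l-1}$.

Choose $l$ noise coordinates and $l$ coordinates of $\hat\mu$, and condition on the remaining noise. The resulting Lipschitz map $\mathbb R^l\to\mathbb R^l$ sends $\{N=n\}$ into a null set. By the area formula, its Jacobian vanishes almost everywhere on $\{N=n\}$.

There are countably many such choices. So almost surely on $\{N=n\}$, every $l\times l$ minor of $J$ vanishes. Hence $\operatorname{tr}J\le\operatorname{rank}J<(d+1)N$, which completes (b). ∎

## B Derivation of the price per record

### B.1 A test function that does not depend on the dimension

Write $\mathrm{MMD}_t$ for the MMD of the kernel $e^{-t|x-y|^2}$.

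**Lemma B.1.** *For a set $S$ of at most $n$ points and $t>0$, there is a function $u:\mathbb R^d\to[0,1]$ such that*

1. $|\int u\,d(Q-Q')|\le\sqrt n\,\mathrm{MMD}_t(Q,Q')$ *for all $Q,Q'$;*
2. $u(x)\le(n/\tau)\,e^{-t\operatorname{dist}(x,S)^2}$;
3. $1-u(x)\le2\tau+2t\operatorname{dist}(x,S)^2$.

*Proof.* Let $\psi$ be a feature map of $e^{-t|x-y|^2/2}$. Then $\psi\otimes\psi$ is a feature map of $e^{-t|x-y|^2}$. Put

$$\Sigma=\sum_{z\in S}\psi(z)\otimes\psi(z),\qquad u(x)=\langle\psi(x),\Sigma(\Sigma+\tau)^{-1}\psi(x)\rangle .$$

The operator $\Sigma(\Sigma+\tau)^{-1}$ lies between $0$ and $I$ and has rank at most $n$. Its Hilbert–Schmidt norm is thus at most $\sqrt n$, which gives item 1. It is also bounded above by $\Sigma/\tau$, which gives item 2.

Finally, $1-u(x)=\|B^{1/2}\psi(x)\|^2$ with $B=\tau(\Sigma+\tau)^{-1}\preceq I$. For $z\in S$, the inequality $\Sigma\succeq\psi(z)\otimes\psi(z)$ gives $\|B^{1/2}\psi(z)\|^2\le\tau$. Item 3 follows from $\|\psi(x)-\psi(z)\|^2\le t|x-z|^2$. ∎

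**Lemma B.2.** *Let $k$ be a rough Matérn kernel, $|S|=n$ and $L\ge\max\{1,\log(n/\tau)\}$. For all distributions $P_0,Q$ and all $0<r\le1$,*

$$\pi_r(P_0,Q)\le3\tau+C\sqrt L\,r^{-\nu}\big(\operatorname{cost}(P_0,S)+\sqrt n\,\|Q-P_0\|\big).$$

*Proof.* Put $T=8L/r^2$. By (1),
$$\|Q-P_0\|^2=\int_0^\infty\mathrm{MMD}_t^2(Q,P_0)\,w(t)\,dt,\qquad \int_T^{2T}w\ge cT^{-\nu}.$$
Hence some $t\in[T,2T]$ has $\mathrm{MMD}_t(Q,P_0)\le CT^{\nu/2}\|Q-P_0\|$.

Given a closed set $A$, apply Lemma B.1 to $S\cap A^{r/2}$ with this $t$. Outside $A^r$ we have $u\le(n/\tau)e^{-2L}\le\tau$. For $x\in A$,

$$1-u(x)\le2\tau+\min\{1,2t\operatorname{dist}(x,S)^2\}\le2\tau+(2t)^{\nu/2}\operatorname{dist}(x,S)^\nu .$$

Indeed, if $\operatorname{dist}(x,S)\le r/2$, then the nearest point of $S$ lies in $A^{r/2}$ and item 3 applies. Otherwise the minimum equals one. Therefore

$$P_0(A)-2\tau-(2t)^{\nu/2}\operatorname{cost}(P_0,S)\le\int u\,dP_0\le Q(A^r)+\tau+\sqrt n\,\mathrm{MMD}_t(Q,P_0).$$

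Substituting the bounds on $t$ and $\mathrm{MMD}_t$ finishes the proof. ∎

### B.2 Bound on the expected gain

**Lemma B.3.** *For a rough Matérn kernel, every distribution $P_0$ on $\mathcal X$ and every $S\subset\mathcal X$ of size $n$ satisfy*

$$2\Phi\le\|P_0-P\|^2+C\,dL^4\tau^2n+C\sqrt d\,L^2\tau\operatorname{cost}(P_0,S).$$

*Proof.* If $n>1/\tau$, the claim follows from $\Phi\le\tau\mathbb E\max W\le C\tau\sqrt{dL}$. So assume $n\le1/\tau$. Then Lemma B.2 applies with the $L$ of Sec. 3.2.

Let $V=\operatorname{span}\phi(S)$, and let $\xi_V$ be the component of the noise in $V$. Let $W_\perp$ be the field generated by the remaining noise. Its standard deviation at $x$ is
$$\varsigma(x)=\operatorname{dist}(\phi(x),V)\le C\min\{1,\operatorname{dist}(x,S)^\nu\}.$$

The Gaussian field $W_\perp/(\tau+\varsigma)$ has variance at most one. Its increments have standard deviation at most $C|x-y|^\nu/\tau$. Let $Y$ be the supremum of its absolute value. Dudley's bound and Gaussian concentration give $\mathbb EY^2\le CdL$. For all $Q$ simultaneously,

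$$\int W\,d(Q-P_0)\le|\xi_V|\,\|Q-P_0\|+Y\Big(2\tau+\int\varsigma\,dQ+\int\varsigma\,dP_0\Big). \tag{8}$$

Taking $A=S^{r/2}$ in the definition of $\pi_{r/2}$ gives
$$Q(\mathcal X\setminus S^r)\le\pi_{r/2}(P_0,Q)+(2/r)^\nu\operatorname{cost}(P_0,S).$$
Apply Lemma B.2 and integrate over $r^\nu\in[\tau,1]$. This yields

$$\int\varsigma\,dQ\le C\tau+CL^{3/2}\big(\operatorname{cost}(P_0,S)+\sqrt n\,\|Q-P_0\|\big).$$

The right side of (8) is therefore at most
$$M\|Q-P_0\|+CY\big(\tau+L^{3/2}\operatorname{cost}(P_0,S)\big),\qquad M=|\xi_V|+CL^{3/2}\sqrt n\,Y,$$
and $\mathbb EM^2\le CdL^4n$. By the triangle inequality,

$$\tau M\|Q-P_0\|-\tfrac12\|Q-P\|^2\le\tau^2M^2+\tfrac12\|P_0-P\|^2 .$$

The remaining term of $G(Q)$ is $\tau\int W\,d(P_0-P)$. It does not depend on $Q$ and has mean zero. Maximizing over $Q$ and taking expectations proves the lemma. ∎

### B.3 Proofs of Theorems 3.2 and 3.3

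*Theorem 3.2, rough Matérn kernels.* Take $P_0$ finitely supported, with support $S$. Lemma B.3, (3) and Theorem 3.1(b) give (4). Since $\hat Q$ is itself a candidate in the definition of $\mathcal K$,
$$\mathcal K\le\mathbb EN+\mathrm{df}\le2\mathbb EN .$$

*Theorem 3.2, Gaussian kernel.* The same argument gives $\mathcal K\le(d+2)\mathbb EN$.

For the upper bound, again take $P_0$ supported on $S$ with $n\le1/\tau$, and put $q=\lceil30L\rceil$. Let $V$ be spanned by the derivatives of $\phi$ of order at most $q$ at the points of $S$. Then $\dim V\le n\binom{d+q}d$.

In coordinates centred at $z\in S$, the feature map is
$$\phi(x)=e^{-|x-z|^2/2}\bigoplus_{j\ge0}\frac{(x-z)^{\otimes j}}{\sqrt{j!}} .$$
So if $|x-z|^2\le4L$, then $\varsigma(x)^2\le\Pr\{\mathrm{Poisson}(4L)>q\}\le e^{-q}\le\tau^2$.

Lemma B.1 with $t=1/2$ bounds the $Q$-mass of all other points by $3\tau+\sqrt n\|Q-P_0\|$. Hence $\int\varsigma\,dQ\le4\tau+\sqrt n\|Q-P_0\|$. The proof of Lemma B.3 now applies with
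$$\mathbb EM^2\le Cn\Big(\tbinom{d+q}d+dL\Big)\le C'n\tbinom{d+q}d .$$

*Theorem 3.3.* We may assume $n=|S|\le1/\tau$. Lemma B.3 with $P_0=P$, together with (3), gives

$$\sqrt n\,\mathbb E\|\hat Q-P\|\le\sqrt{2n\Phi}\le C\big(\operatorname{cost}(P,S)+L^2\sqrt d\,\tau n\big).$$

Lemma B.2 then gives (5). For (6), inequality (2) gives $\|Q-\hat Q\|\le\sqrt{2\eta}$. Apply Lemma B.2 with $P_0=\hat Q$ and $S=Z$. ∎

### B.4 Proof of Proposition 3.4

Choose a 1-separated set of at least $e^{c_0d}$ points on the unit sphere. Split it into $n$ parts, each of size at least $e^{c_0d}/(2m)$. Draw $x_i$ uniformly from the $i$-th part, independently for each $i$.

The dataset contains $j=\lfloor c_1\sigma\sqrt d\rfloor$ copies of each $x_i$, where $c_1$ is a small constant. All other records are $0$. Each $x_i$ has mass $b=j/m\asymp\tau\sqrt d$.

Group privacy for zCDP [6] bounds the mutual information $I(x_i;Q)$ by $j^2/(2\sigma^2)\le c_1^2d/2$. List the points of the separated set whose ball of radius $1/4$ has $Q$-mass at least $b/2$. This list has at most $2m$ entries. By Fano's inequality for lists,

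$$\Pr\{x_i\text{ is listed}\}\le\frac{c_1^2d/2+\log2}{c_0d-2\log(2m)}\le\frac12 .$$

Let $A$ be the set of unlisted $x_i$. Then $P(A)-Q(A^{1/4})\ge|A|b/2$, so $\mathbb E\pi_{1/4}(P,Q)\ge nb/4$.

Since $d$ is large, $nb/4\ge6\tau$. Lemma B.2, with $S$ the support of $P$, now gives $\mathbb E\|Q-P\|\ge c\tau\sqrt{nd/L}$. ∎

## C Derivation of the count for the Gaussian kernel (Theorem 4.1)

*Upper bound.* Let $V$ be spanned by the vectors $\partial^\beta\phi(0)$ with $|\beta|\le q$, and define $W_\perp$ as in Lemma B.3. For every $D\le\infty$,

$$\mathbb E\|\partial^\beta\phi(0)\|^2=\mathbb E_{\omega\sim\mathcal N(0,I)}\,\omega^{2\beta}\le2^{|\beta|}\beta! .$$

The Taylor series of $\phi$ therefore gives

$$\mathbb E\max|W_\perp|\le\sum_{|\beta|>q}\frac{(\sqrt2R)^{|\beta|}}{\sqrt{\beta!}}\le\exp\big(-\tfrac12q\log q+O(q)\big).$$

For fixed $\epsilon>0$ and $q=\lceil(2+\epsilon)\ell\rceil$, this is eventually at most $\tau$. Then $\Phi\le\frac12\tau^2\dim V+2\tau^2$, and (3) gives $\mathrm{df}\le\binom{d+q}d+4$.

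*Lower bound.* Put $q=\lfloor(1-\epsilon)\ell\rfloor$ and suppose $N<\binom{d+q}d$. Then some polynomial $f$ of degree at most $q$ vanishes on the support of $\hat Q$ and has $\max_{\mathcal X}|f|=1$.

By Markov's inequality for polynomials, $|f|\ge1/2$ on some cell of a fixed grid with side of order $q^{-2}$. With probability tending to one, every cell of this grid has $P$-mass at least $cq^{-2d}$.

The coefficients of $f^2$ are at most $C^q$. The function $e^{-|x|^2/2}\sum_\beta c_\beta x^\beta$ has squared norm $\sum_\beta\beta!\,c_\beta^2$ in $H$. Testing against $e^{-|x|^2/2}f^2$ gives

$$\|\hat Q-P\|\ge\frac{cq^{-2d}}{C^q\sqrt{(2q)!}}=m^{-1+\epsilon+o(1)} .$$

By (3) and the upper bound, $\mathbb E\|\hat Q-P\|^2\le m^{-2+o(1)}$. Hence $N\ge\binom{d+q}d$ with probability tending to one. Letting $\epsilon\downarrow0$ in both bounds finishes the proof. ∎

## D Derivation of the exact law (Theorem 4.2)

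We show that the expected gain is asymptotically additive over cubes. Scaling then determines it, and differentiating in $\tau$ gives the theorem. Put

$$a=\frac{d+2\nu}{d+\nu},\qquad h=\tau^{1/(d+\nu)},\qquad L_h=\log(1/h),\qquad\langle\omega\rangle=(1+|\omega|^2)^{1/2}.$$

Note that $\tau^a=h^{2s}=\tau^2h^{-d}=\tau h^\nu$.

### D.1 A family of problems

For $\theta>0$, let $k_\theta(x,y)=\theta^{-2\nu}k(\theta x,\theta y)$. This is the convolution kernel of $B_\theta^2$, where $B_\theta$ has Fourier multiplier $b_\theta(\omega)=c(\theta^2+|\omega|^2)^{-s/2}$. The corresponding MMD norm is $\|\Delta\|_\theta=\|B_\theta\Delta\|_{L^2}$. We realize all the noise fields as $W_\theta=B_\theta\xi$, using a single white noise $\xi$.

For a cube $A$ and a continuous positive function $p$, define

$$G_\theta(\Delta)=\tau\int W_\theta\,d\Delta-\tfrac12\|\Delta\|_\theta^2,\qquad\Phi_\theta(A,p)=\mathbb E\max_\Delta G_\theta(\Delta).$$

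The maximum is over signed measures on $A$ with total mass zero and $\Delta\ge-p\,dx$. Below, $\theta$, $p$ and all side lengths stay in fixed compact subsets of $(0,\infty)$.

### D.2 A preliminary bound

Let $U$ be obtained from $\xi$ by a multiplier bounded by $\langle\omega\rangle^{-s-\alpha}$, where $\alpha\in\{0,1/4\}$. Split $U$ at frequency $1/h$.

- The low-frequency part, multiplied by a fixed smooth cutoff, has expected squared Sobolev norm at most $C\int_{|\omega|\le1/h}\langle\omega\rangle^{-2\alpha}\,d\omega\le Ch^{2\alpha-d}$.
- The high-frequency part has variance at most $Ch^{2\nu+2\alpha}$. Its increments have standard deviation at most $C|x-y|^\nu$.

Apply Dudley's bound to the second part. For all signed measures on a fixed bounded set, we get

$$\Big|\int U\,d\Delta\Big|\le M_1\|\Delta\|+M_2\|\Delta\|_{\rm TV},\qquad \mathbb EM_1^2\le Ch^{2\alpha-d},\qquad \mathbb EM_2\le Ch^{\nu+\alpha}L_h. \tag{9}$$

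Both $M_1$ and $M_2$ are seminorms of Gaussian vectors, so their moments are comparable [22]. Feasible measures have bounded total variation. Taking $\alpha=0$ and using (2), we see that the maximizer $\Delta$ of any problem in our family satisfies

$$\mathbb E\|\Delta\|^2+\big(\mathbb E\,G_\theta(\Delta)^2\big)^{1/2}\le Ch^{2s}L_h . \tag{10}$$

Call a maximizer *small* if $\|\Delta\|\le h^{s/2}$. This fails with probability at most $Ch^sL_h$. By Cauchy–Schwarz, such an event contributes at most $Ch^{5s/2}L_h^{3/2}$ to any of the expected gains.

### D.3 Cutting and filtering

Let $\rho=h^\epsilon$ and $\gamma=h^{\epsilon^2}$, where $\epsilon>0$ is small in terms of $d$ and $\nu$. Fix a smooth even probability density $\kappa$ on the unit ball with nonnegative Fourier transform. Define the filter
$$T\Delta=\Delta-\kappa_\rho*\Delta,\qquad \kappa_\rho=\rho^{-d}\kappa(\cdot/\rho).$$
Its multiplier $t(\omega)=1-\hat\kappa(\rho\omega)$ satisfies $0\le t\le\min\{1,C\rho|\omega|\}$ and $|\nabla t|\le C\rho$.

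A *cutoff* is a smooth function $\chi$ with values in $[0,1]$, supported in a fixed bounded set, whose derivatives of order $j$ are $O(\gamma^{-j})$.

**Lemma D.1.** *Let $\Delta$ be a maximizer for parameter $\theta$, let $\chi$ be a cutoff, and put $\Delta'=T(\chi\Delta)$. For any other parameter $\theta'$:*

1. *$\Delta'$ has mass zero and is supported within $\rho$ of the support of $\chi\Delta$. If $\Delta$ is small, then $\Delta'-\chi\Delta$ has a density that is uniformly $o(\gamma)$.*
2. $\|B_{\theta'}\Delta'-\chi\,TB_\theta\Delta\|_{L^2}\le o(\gamma)\|\Delta\|$.
3. $\tau\,\mathbb E\big|\int W_{\theta'}\,d\Delta'-\int\chi W_\theta\,d\Delta\big|=O(\gamma h^{2s})$.

*Proof.* The exponents $C$ below depend only on $d$ and $\nu$.

For item 1, the claims about mass and support follow from the definition of $T$. Testing $\Delta$ against $\kappa_\rho(x-\cdot)\chi$ gives $|\kappa_\rho*(\chi\Delta)|\le C\rho^{-C}\|\Delta\|$. This is $o(\gamma)$ when $\Delta$ is small.

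For item 2, both $|\nabla(tb_{\theta'})|$ and $|t(b_{\theta'}-b_\theta)|$ are at most $C\rho\langle\omega\rangle^{-s}$. Using $\langle\omega\rangle^{-s}\le C\langle\omega-\omega'\rangle^s\langle\omega'\rangle^{-s}$, we obtain

$$|(tb_{\theta'})(\omega)-(tb_\theta)(\omega')|\le C\rho\,\langle\omega-\omega'\rangle^{s+1}\langle\omega'\rangle^{-s}.$$

Up to a constant, the Fourier transform of the difference in item 2 is
$$\int\hat\chi(\omega-\omega')\big[(tb_{\theta'})(\omega)-(tb_\theta)(\omega')\big]\hat\Delta(\omega')\,d\omega' .$$
By Young's inequality, its $L^2$ norm is at most
$$C\rho\,\|\langle\cdot\rangle^{s+1}\hat\chi\|_{L^1}\|\Delta\|\le C\rho\gamma^{-C}\|\Delta\|=o(\gamma)\|\Delta\| .$$

For item 3, the difference equals $\int U\,d(\chi\Delta)$ with $U=TW_{\theta'}-W_\theta$. The multiplier of $U$ is bounded by $C\rho^{-1}\langle\omega\rangle^{-s-1}$. Also, $\|\chi\Delta\|\le C\gamma^{-C}\|\Delta\|$. Applying (9) with $\alpha=1/4$, and then (10), bounds the expression by
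$$C\rho^{-1}\gamma^{-C}h^{2s+1/4}L_h=O(\gamma h^{2s}).\qquad∎$$

### D.4 Additivity over cubes

Fix $n$ and divide $\mathcal X$ into $n^d$ congruent cubes $A_i$. Let $A_i^+$ and $A_i^-$ be obtained by adding or removing a margin of $2\gamma$. Let $1/\theta^\pm$ be their side lengths. Put $p_i^-=\min_{A_i}p$ and $p_i^+=\max_{A_i^+\cap\mathcal X}p$. We claim that

$$\sum_i\Phi_{\theta^-}(A_i^-,p_i^-)-O(\gamma h^{2s}L_h)\;\le\;\Phi_1(\mathcal X,p)\;\le\;\sum_i\Phi_{\theta^+}(A_i^+,p_i^+)+O(\gamma h^{2s}L_h). \tag{11}$$

*Right inequality.* Choose cutoffs $\chi_i$ supported within $\gamma$ of $A_i$, whose sum is one on $\mathcal X$ and at most one everywhere. Let $\Delta$ be the maximizer on $\mathcal X$, and put
$$\Delta_i=(1-\gamma)\,T(\chi_i\Delta).$$
If $\Delta$ is small, item 1 of Lemma D.1 makes $\Delta_i$ feasible for $(A_i^+,p_i^+)$.

Since $\sum_i\chi_i^2\le1$ and $T$ is a contraction on $L^2$, item 2 gives
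$$\sum_i\|\Delta_i\|_{\theta^+}^2\le(1-\gamma)^2(1+o(\gamma))\|\Delta\|^2\le(1-\gamma)\|\Delta\|^2 .$$
By item 3, $\sum_iG_{\theta^+}(\Delta_i)\ge(1-\gamma)G_1(\Delta)$, up to an error whose expected absolute value is $O(\gamma h^{2s})$. If $\Delta$ is not small, use the zero measures instead. Sec. D.2 bounds the resulting loss.

*Left inequality.* Choose cutoffs $\chi_i$ equal to one on $A_i^-$ and supported inside $A_i$. Let $\Delta_i$ be the maximizers on the cubes $A_i^-$, and put
$$\Delta=(1-\gamma)\sum_iT(\chi_i\Delta_i).$$
If every $\Delta_i$ is small, item 1 makes $\Delta$ feasible on $\mathcal X$. The functions $\chi_iTB_{\theta^-}\Delta_i$ have disjoint supports. Item 2 therefore gives $\|\Delta\|^2\le(1-\gamma)\sum_i\|\Delta_i\|_{\theta^-}^2$. Item 3 and Sec. D.2 finish the argument as before.

### D.5 Existence of the limit

Define $\varphi(\tau)=\tau^{-a}\Phi_1([0,1]^d,1)$. For a cube $A$ of side $l$ and a constant density $p_0$, rescaling space and mass gives

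$$\Phi_{1/l}(A,p_0)=\tau^a\,p_0^{2-a}\,l^d\;\varphi\Big(\frac\tau{p_0l^{d+\nu}}\Big). \tag{12}$$

The feasible set is convex and contains zero. Hence the expected gain is nondecreasing in $\tau$, and its ratio to $\tau^2$ is nonincreasing. It follows that $\varphi(t\tau)=(1+O(|t-1|))\varphi(\tau)$ for $t$ near one.

Apply (11) and (12) to the unit cube with $p=1$. For each fixed $n$, we get

$$\varphi(\tau)=\varphi(n^{d+\nu}\tau)+O(\gamma L_h).$$

The error decays as a power of $\tau$, so it is summable along geometric sequences. With $n=2$, the limit
$$\varphi_\infty(\tau)=\lim_{j\to\infty}\varphi(2^{-j(d+\nu)}\tau)$$
exists locally uniformly, and $\varphi(\tau)-\varphi_\infty(\tau)\to0$ as $\tau\to0$.

The function $\varphi_\infty$ is continuous. It is invariant under multiplication of $\tau$ by $2^{d+\nu}$ and, by the case $n=3$, by $3^{d+\nu}$. Since $\log2/\log3$ is irrational, it equals a finite constant $c_*$.

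To see that $c_*>0$, take any distribution $Q$ on $j$ points of the unit cube. Choose a grid with between $2j$ and $Cj$ cells, and sum smooth bumps over the cells that contain no atom. The sum has integral at least $c$. Its Sobolev norm is at most $Cj^{s/d}$, by interpolation between integer orders. So $Q$ has MMD at least $cj^{-s/d}$ from the uniform distribution. This gives $\mathcal K\ge ch^{-d}$. Theorem 3.2, Theorem 3.1(b) and (3) then give $\varphi(\tau)\ge c$ for small $\tau$.

For general $p$, apply (11) and (12), let $\tau\to0$, and then let $n\to\infty$. The Riemann sums converge, and we obtain

$$\Phi_1(\mathcal X,p)\sim c_p\,\tau^a,\qquad c_p=c_*\int_{\mathcal X}p^{d/(d+\nu)} . \tag{13}$$

### D.6 From the density to the sample

For fixed $W$, the gain is jointly concave in $(P,Q)$. Its maximum over $Q$ is therefore concave in $P$. Jensen's inequality gives $\Phi\le\Phi_1(\mathcal X,p)$, where $\Phi$ now includes the expectation over the sample.

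For the converse, let $\Pi$ average a measure over the cells of a grid with side of order $h$. Put $\Xi=(I-\Pi)(P-P_*)$. The quantity $mh^d$ grows as a power of $m$. By independence of the records,

$$\mathb E\|\Xi\|^2\le\frac1m\max_x\|\delta_x-\Pi\delta_x\|^2\le\frac{Ch^{2\nu}}m=o(h^{2s}).$$

Fix $\lambda\in(0,1)$. By Bernstein's inequality, $\Pi(P-P_*)\ge-\lambda P_*$ with probability tending to one. Let $\Delta$ be the maximizer for $P_*$. On this event, $Q=P+(1-\lambda)\Delta-\Xi$ is a probability distribution. Convexity of the squared norm gives

$$G(Q)\ge(1-\lambda)G_1(\Delta)-\tau\int W\,d\Xi-\frac{\|\Xi\|^2}{2\lambda}.$$

The event and $\Xi$ are independent of $W$, and $G(\hat Q)\ge0$ always. Take expectations, use (13), and let $\lambda\downarrow0$. We conclude that $\Phi\sim c_p\tau^a$.

### D.7 Differentiating the gain

This asymptotic formula holds for every fixed $\sigma$. It therefore holds with $t\tau$ in place of $\tau$, for every fixed $t>0$. Using the optimum at noise level $\tau$ as a candidate at level $t\tau$ gives

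$$\Phi(t\tau)\ge\Phi(\tau)+(t-1)\,\tau^2\mathrm{df}.$$

Divide by $\tau^a$, let $m\to\infty$, and let $t\to1$ from both sides. This gives $\tau^2\mathrm{df}\sim ac_p\tau^a$. Theorem 3.1(b) now yields the formula for $\mathbb EN$, with $c_{d,\nu}=ac_*$. Finally, (3) gives

$$\frac{\mathbb E\|\hat Q-P\|^2}{\tau^2\,\mathbb EN}\to\frac{2(a-1)}a=\frac{2\nu}{d+2\nu}.\qquad∎$$

## E Derivation of the bound with an entropy term (Proposition 4.3)

Write $Q=Q^{\rm ent}$. It exists by weak compactness and upper semicontinuity. We have
$$\operatorname{Ent}(P_*)-\operatorname{Ent}(Q)=\mathrm{KL}(Q\|P_*)+\int\log p\,d(Q-P_*).$$
Put $\lambda=m^{-1/2}$, and suppose $f\in H$ satisfies $|f-\log p|\le\eta$ on $\mathcal X$. Comparing the objective at $Q$ and at $P_*$ gives

$$\begin{aligned}\lambda\,\mathrm{KL}(Q\|P_*)&\le G(Q)-G(P_*)+\lambda\|f\|\big(\|Q-P\|+\|P-P_*\|\big)+2\lambda\eta\\&\le2\tau\max|W|+\|P-P_*\|^2+\lambda^2\|f\|^2+2\lambda\eta .\end{aligned}$$

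Since $\mathbb E\|P-P_*\|^2\le1/m$, it follows that
$$\mathbb E\,\mathrm{KL}(Q\|P_*)\le\frac{C+\|f\|^2}{\sqrt m}+2\eta .$$

The function $e^{|x|^2/2}\log p(x)$ is analytic near the cube. By Bernstein's approximation theorem, it is within $Ce^{-cq}$ of a polynomial of degree $q$ on $\mathcal X$. Let $f$ be this polynomial multiplied by $e^{-|x|^2/2}$. As in Sec. C, $\|f\|^2\le C^qq!$. Taking $q=\lfloor\ell/4\rfloor$ gives $\|f\|^2\le m^{1/4+o(1)}$ and $\eta\le Ce^{-c\ell}$, which proves the claim. ∎
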